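# Price Splitting Along Multicast Trees in Θ(log log n + log 1/ε) Rounds of Demand Queries

Claude

*Autonomous unpublished manuscript*

**Key words** Multirate Multicast, Price Splitting, Demand Queries, Round Complexity

**Abstract** We study how many rounds of price announcements are needed to split fixed link prices optimally among the $n$ price-taking users of a multirate multicast tree. In each round a network manager, who knows the tree and the link prices, quotes one price to each user and observes that user's demand. Stoenescu, Liu and Teneketzis gave an algorithm for this problem that converges asymptotically. For continuous nonincreasing demands, we give a deterministic algorithm that finds the optimal service prices, with total error at most $\varepsilon$ times the total price of the shared links, in at most $\log_2\log_2 n+3\log_2(1/\varepsilon)+13$ rounds. For $\varepsilon<1/160$, every algorithm, even a randomized one, needs at least $\log_2\log_2 n+\log_2(1/\varepsilon)-8$ rounds in the worst case. We also match the bounds tree by tree. On every tree and for all link prices, a variant of our algorithm attains in $4T+9$ rounds an error within a constant factor of the least worst-case error possible in $T$ rounds.

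## 1 Introduction

In multirate multicast a link carries a single copy of a stream, at the highest rate requested downstream. When links are priced per unit of rate, the price of a shared link must be divided among its users. The right division depends on their utilities, which the network does not know. It can only announce prices and observe demands.

Utility maximization for multirate multicast was studied in [5, 16], and the sharing of multicast costs in [1, 9, 13]. Stoenescu, Liu and Teneketzis [18] isolated the price splitting problem and solved it by a recursive bisection. Their Theorem 1 states that this procedure converges to the optimal service prices. Their Theorem 2 states that it finds the sign of a nonzero excess demand after finitely many iterations. They give a rate only for two users, and on larger trees each bisection step at a junction restarts the procedure in the subtrees below it.

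Quantitative results can be drawn from the literature on resource allocation, because price splitting is a separable convex minimization over the bases of a polymatroid [8, 11, 12].

- Hochbaum's scaling algorithm [14] needs a logarithmic number of evaluations per variable on average. Its greedy phases are sequential, and one variable may be evaluated many times in succession. See [19] for a decomposition method for nested constraints.
- In terms of rates, the problem is an isotonic regression on a tree, which can be solved by bisection on thresholds [15]. This method asks for marginal utilities at given rates. Simulating each such question by a search over prices gives a product of two logarithms.
- With one shared link, the problem amounts to selection from $n$ sorted arrays [10]. The parallel versions in [2] and [6, Appendix A.4] use logarithmically many stages, each containing a binary search in every array.

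To our knowledge, none of these methods guarantees fewer than order $\log(n/\varepsilon)$ rounds for total relative error $\varepsilon$, even with one shared link. Demand queries in few rounds have been studied for other problems, such as bipartite matching [17].

The main contribution of this paper is to show that the worst-case number of rounds is $\Theta(\log\log n+\log(1/\varepsilon))$ for $\varepsilon<1/160$. For fixed $\varepsilon$ in this range, we determine it up to an additive constant. The upper bound assumes only continuous nonincreasing demands, and it does not depend on the depth of the tree or on the curvature of the utilities. The lower bound covers randomized algorithms and uses only utilities allowed in [18]. We also prove bounds that match on each individual tree, up to constant factors in the rounds and the error.

Our algorithm is run by a network manager who knows the tree, an architecture also considered in [18, Section 4.3]. Its final output is an exact split of the link prices, but its intermediate quotes need not be.

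Several ingredients are borrowed. The basic pass is a form of the polymatroid greedy algorithm [7, 8]. Its analysis is a proximity argument in the spirit of [14], here two-sided and with a different grid for each user. Searching for an exponent goes back at least to [3], and arguments that count the value intervals a few bits can distinguish appear in [4]. We add a way to search for all exponents at once when the optimal rates are unknown, and a hard distribution that works on every tree.

Section 2 formulates the problem, and Section 3 gives the properties of optimal splits that we need. Section 4 describes the algorithm and states the results, whose proofs are in the appendices. Section 5 concludes.

## 2 The Price Splitting Problem

### 2.1 The model, terminology and notation

Consider a multicast tree with link set $L$ and a set $R$ of $n\ge2$ users, one at each leaf. Let $R_l$ be the set of users downstream of link $l$, and let $n_l=|R_l|$. Let $\mathcal L_r$ be the path from the source to user $r$. Any two of the sets $R_l$ are nested or disjoint. Link $l$ has price $\lambda_l\ge0$ per unit of rate. For $y\in\mathbb R^R$ and $S\subseteq R$, write $y(S)=\sum_{r\in S}y_r$.

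User $r$ has a utility $U_r$. Its *demand* $x_r(q)$ at price $q$ is the rate $x\ge0$ that maximizes $U_r(x)-qx$, or $\infty$ if there is no maximizer.

**Assumption 1** *Each demand function $x_r:[0,\infty)\to[0,\infty]$ is continuous and nonincreasing.*

**Assumption 2** *We have $\lambda_l=0$ whenever $n_l=1$, and $\Lambda\triangleq\sum_l\lambda_l>0$.*

Assumption 1 holds when the utilities are strictly concave, differentiable and increasing, as in [18]. Assumption 2 is a normalization. A link with one user is paid for by that user, and its price can be absorbed by shifting the argument of that user's demand. Thus $\Lambda$ is the total price of the shared links.

In one *round*, the manager quotes up to $k\ge1$ nonnegative prices to each user and receives the corresponding demands. Quotes may differ between users and may depend on all earlier answers. The case $k=1$ corresponds to the exchange in [18].

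### 2.2 The optimization problem

A *split* is a vector $p$ of service prices of the form

$$p_r=\sum_{l\in\mathcal L_r}\varphi_{l,r},\qquad \varphi_{l,r}\ge0,\qquad \sum_{r\in R_l}\varphi_{l,r}=\lambda_l .$$

Following [18, Property 5], a split is *optimal* if its shares can be chosen so that

$$\varphi_{l,r}>0\ \Longrightarrow\ x_r(p_r)=\max_{s\in R_l}x_s(p_s). \tag{2.1}$$

If the rates $x_r(p_r)$ of an optimal split are finite, they maximize $\sum_rU_r(y_r)-\sum_l\lambda_l\max_{r\in R_l}y_r$ over $y\ge0$. Indeed, the second sum is at least $\sum_rp_ry_r$, with equality at these rates.

Both (2.1) and our algorithm only compare demands. In Section 3 and in the proofs of Theorems 1 and 3, we may therefore replace $x_r$ by $\arctan x_r$ and treat demands as real-valued. The splits form a compact convex set, and

$$\Phi(p)\triangleq-\sum_r\int_0^{p_r}x_r(q)\,dq$$

is convex and continuously differentiable. A split $p$ minimizes $\Phi$ if and only if it maximizes $\sum_r x_r(p_r)p'_r$ over all splits $p'$. This is condition (2.1), so optimal splits exist and form a compact convex set.

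Let $p^*$ be the optimal split of least Euclidean norm, and put $x_r^*=x_r(p_r^*)$. If the demands are strictly decreasing on $[0,\Lambda]$, then $p^*$ is the only optimal split. The goal is to output $\hat p$ with $\|\hat p-p^*\|_1$ small. This norm also bounds the error in each user's price.

## 3 Properties of Optimal Splits

Define

$$f(S)\triangleq\sum_{l:\,R_l\cap S\ne\emptyset}\lambda_l,\qquad g(S)\triangleq\Lambda-f(R\setminus S)=\sum_{l:\,R_l\subseteq S}\lambda_l .$$

The function $f$ is submodular and $g$ is supermodular. Every split satisfies $g(S)\le p(S)\le f(S)$ and $p(R)=\Lambda$.

*Property 1* If $x_s^*>x_r^*$ for all $s\in S$ and $r\notin S$, then $p^*(S)=f(S)$ and $p^*(R\setminus S)=g(R\setminus S)$.

In words, the users above any rate threshold pay for all the links they use. This is a form of [18, Properties 2 and 3].

*Proof* By (2.1), no user outside $S$ has a positive share of a link used by a member of $S$. This gives the first equality, and the second follows from $p^*(R)=\Lambda$. □

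The next property removes flat parts of the demand functions.

*Property 2* For $\delta>0$, let $p^\delta$ be the optimal split for the strictly decreasing functions $x_r(q)-\delta q$. Then $p^\delta\to p^*$ as $\delta\to0$.

*Proof* The split $p^\delta$ minimizes $\Phi(p)+\frac\delta2\|p\|_2^2$. Comparison with $p^*$ gives $\|p^\delta\|_2\le\|p^*\|_2$ and $\Phi(p^\delta)\le\Phi(p^*)+\frac\delta2\|p^*\|_2^2$. Every limit point is therefore an optimal split of least norm. □

The last property extends the monotonicity in [18, Lemma 3] to simultaneous changes of all link prices.

*Property 3* If $0\le\lambda'\le\lambda$, then $p^*(\lambda')\le p^*(\lambda)$. Consequently $\|p^*(\lambda)-p^*(\lambda')\|_1=\sum_l(\lambda_l-\lambda_l')$.

*Proof* By Property 2 we may assume strictly decreasing demands. Let $p,p'$ be the two optimal splits, with shares $\varphi,\varphi'$ satisfying (2.1). Suppose that $D=\{r:p'_r>p_r\}$ is nonempty.

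If $\varphi'_{l,r}>0$ for some $r\in D$, then every $s\in R_l\setminus D$ satisfies

$$x_s(p_s)\le x_s(p'_s)\le x_r(p'_r)<x_r(p_r),$$

so $\varphi_{l,s}=0$. Thus, under $\varphi$, the set $D$ pays the whole price of every link to which it contributes under $\varphi'$. Hence $p(D)\ge p'(D)$, a contradiction. □

## 4 A Bracketing Algorithm

A *bracket* is a pair of vectors $(a,b)$ with $0\le a\le p^*\le b$. Its *width* is $b(R)-a(R)$. The algorithm maintains a bracket and reduces its width, working on all levels of the tree at once. We illustrate the idea with two examples, in which demands are strictly decreasing.

### 4.1 Example with one shared link

Let $10{,}000$ users share one link of price $1$. Initially $b_r=1$ for every user, so $b(R)=10{,}000$. Quote $0.01$ to everybody, and call the $100$ users with the highest demands the leaders.

Suppose that another user had $p_r^*>0.01$. By (2.1) it would have the highest optimal rate, and this rate would be below the demand reported by each leader. Every leader would then pay more than $0.01$, which is impossible. So one round reduces $b(R)$ to $100+99=199$. Roughly, it takes a square root of $b(R)$, and this is the origin of the term $\log\log n$.

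### 4.2 Example with two levels

Let users 1 and 2 share a link of price $2$, and let users 3 and 4 share another link of price $2$. Let all four share an upstream link of price $1$. Quote the prices $(2,2,\frac12,\frac12)$, and suppose the reported demands decrease with the user index.

Going down the list, we accept the quote of user 1. We cannot also accept that of user 2, because $2+2>f(\{1,2\})=3$. This certifies $p_2^*\le2$.

Going up the list, we lower user 4 to its quote. We cannot also lower user 3, because $\frac12+\frac12<g(\{3,4\})=2$. This certifies $p_3^*\ge\frac12$. Neither conclusion requires an estimate of an optimal rate.

### 4.3 Description of the algorithm and main results

The algorithm starts from $a=0$ and $b_r=f(\{r\})$. Then $b(R)=G\Lambda$, where

$$G\triangleq\frac1\Lambda\sum_l\lambda_ln_l\in[2,n].$$

Each step places a grid in every interval $[a_r,b_r]$, quotes the grid points, and sorts the answers by demand. An *upward pass* through the sorted list lowers $b$, and a *downward pass* raises $a$. The first phase uses geometric grids until the width is at most $8\Lambda$. The second phase uses uniform grids. Appendix A gives the formal description.

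Define

$$\tau_1(\varepsilon)\triangleq3\lceil\log_2(8/\varepsilon)\rceil,\qquad \tau_k(\varepsilon)\triangleq\lceil\log_{(k+1)/2}(8/\varepsilon)\rceil\quad(k\ge2).$$

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1$. After*

$$\lceil\log_{k+1}\log_2G\rceil+\tau_k(\varepsilon)$$

*rounds, the deterministic algorithm of Appendix A holds a bracket of width at most $\varepsilon\Lambda$ and a split $\hat p$ inside it. In particular, $\|\hat p-p^*\|_1\le\varepsilon\Lambda$.*

The difficulty of a particular tree is measured by

$$\Psi(K)\triangleq\sum_l\lambda_l\min\Big\{1,\frac{\log_2n_l}{K}\Big\},\qquad K\ge1 .$$

**Theorem 2** *Fix a tree and link prices satisfying Assumption 2, and let $K=(k+1)^T$. The suprema below are over strictly concave, differentiable and increasing utilities.*

*(a) Every randomized algorithm with $T$ rounds has $\sup\mathbb E\|\hat p-p^*\|_1\ge\Psi(K)/160$.*

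*(b) If the tree consists of one link shared by all users, followed by $n$ private links, then every deterministic algorithm with $T$ rounds has $\sup\max_r|\hat p_r-p_r^*|\ge\Psi(K)/320$.*

**Theorem 3** *Let Assumptions 1 and 2 hold. For every $K\ge1$, a deterministic algorithm with at most $\lceil\log_{k+1}K\rceil+\tau_k(1/K)$ rounds outputs a split $\hat p$ with $\|\hat p-p^*\|_1\le2\Psi(K)$.*

For one quote per user per round, these theorems give the following.

**Corollary 1** *Let $k=1$, under Assumptions 1 and 2.*

*(a) For $0<\varepsilon<1/160$, let $T^*$ be the least number of rounds that guarantees expected total error at most $\varepsilon\Lambda$ on all trees with $n$ users. Then*

$$\log_2\log_2n+\log_2\tfrac1\varepsilon-8\ \le\ T^*\ \le\ \log_2\log_2n+3\log_2\tfrac1\varepsilon+13 .$$

*For deterministic algorithms and $\varepsilon<1/320$, the same bounds hold, with $9$ in place of $8$, if error $\varepsilon\Lambda$ is required only for each user separately.*

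*(b) On every tree and for all link prices, the algorithm of Theorem 3 attains in $4T+9$ rounds an error at most $320$ times the worst-case expected error of any $T$-round algorithm.*

*Proof* The upper bound in (a) follows from Theorem 1 and $G\le n$. On the tree of Theorem 2(b), we have $\Psi(2^T)=\Lambda\min\{1,2^{-T}\log_2n\}$. Theorem 2 then forces $2^T\ge(\log_2n)/(160\varepsilon)$ in the first case and $2^T\ge(\log_2n)/(320\varepsilon)$ in the second. For (b), take $K=2^T$ in Theorems 2(a) and 3. □

The brackets also give a quantitative counterpart of [18, Theorem 2]. Run the algorithm in parallel on a set $M$ of multicast trees. Let $R_{l,m}$ be the users of tree $m$ downstream of link $l$, and let $c_l$ be the capacity of that link. The excess demand is

$$z_l=\sum_{m\in M}\max_{r\in R_{l,m}}x_r^*-c_l,$$

where an empty maximum is zero.

**Corollary 2** *Let each tree satisfy Assumptions 1 and 2, with at most $n$ users and total link price at most $\bar\Lambda$. Suppose that $z_l$ is finite and nonzero. Let $\sigma\in(0,\bar\Lambda]$ be such that $|x_r(q)-x_r^*|<|z_l|/|M|$ whenever $r$ is downstream of $l$, $q\ge0$ and $|q-p_r^*|\le\sigma$. Then the sign of $z_l$ is certified within $\lceil\log_{k+1}\log_2n\rceil+\tau_k(\sigma/\bar\Lambda)+2$ rounds, without knowledge of $\sigma$.*

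Such a $\sigma$ exists by continuity. Theorem 1 and Corollary 2 are proved in Appendix B, Theorem 2 in Appendix C, and Theorem 3 in Appendix D.

## 5 Conclusion

We have replaced the asymptotic convergence theorem of [18] by matching bounds on the number of rounds of demand queries. In the worst case, with one quote per round and a fixed small error, the number of users contributes $\log_2\log_2n+O(1)$ rounds. On a given tree, the function $\Psi$ describes the attainable error up to constant factors in the rounds and the error.

Two questions remain open. First, for $k=1$ we place the coefficient of $\log_2(1/\varepsilon)$ only between $1$ and $3$. For two users, the bisection of [18] attains $1$. For general $k\ge2$, our upper and lower coefficients have ratio $\log(k+1)/\log\frac{k+1}2$, which tends to $1$ as $k$ grows. Second, we do not know how many rounds are needed if every vector of quotes must itself be a split.

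# Appendices

## A Formal Description of the Algorithm

**Refinement step.** The input is a bracket $(a,b)$ and, for each user, a grid

$$a_r=q_{r,0}\le q_{r,1}\le\dots\le q_{r,\kappa}\le q_{r,\kappa+1}=b_r .$$

Quote $q_{r,1},\dots,q_{r,\kappa}$ to user $r$. List the pairs $(r,j)$, $1\le j\le\kappa$, by decreasing $x_r(q_{r,j})$. Break ties by lower price, then by lower $r$, then by lower $j$. The pairs of each user then appear in increasing order of $j$.

*Upward pass.* Set $u=a$ and $b'=b$, with no user frozen, and scan the list. At a pair $(r,j)$ with $r$ not frozen, let $\tilde u$ be $u$ with coordinate $r$ replaced by $q_{r,j}$.

- If $\tilde u(S)\le f(S)$ for all $S$, set $u=\tilde u$.
- Otherwise set $b'_r=q_{r,j}$ and freeze $r$.

*Downward pass.* Set $w=b$ and $a'=a$, with no user frozen, and scan the list in reverse. At a pair $(r,j)$ with $r$ not frozen, let $\tilde w$ be $w$ with coordinate $r$ replaced by $q_{r,j}$.

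- If $\tilde w(S)\ge g(S)$ for all $S$, set $w=\tilde w$.
- Otherwise set $a'_r=q_{r,j}$ and freeze $r$.

**The algorithm.** Start with $a=0$ and $b_r=f(\{r\})$.

1. *Geometric phase.* Repeat the following $\lceil\log_{k+1}\log_2G\rceil$ times. Set $\kappa=k$, $\theta=(b(R)/\Lambda)^{1/(k+1)}$, and $q_{r,j}=\theta^{\,j-k-1}b_r$ for $1\le j\le k$. Run the upward pass and replace $b$ by $b'$. Each repetition takes one round.
2. *Uniform phase.* Set $\kappa=k$ if $k\ge2$, and $\kappa=3$ if $k=1$. Repeat the following until the width is at most $\varepsilon\Lambda$. Set $q_{r,j}=a_r+j(b_r-a_r)/(\kappa+1)$, run both passes, and replace $(a,b)$ by $(a',b')$. Each repetition takes one round if $k\ge2$, and three rounds if $k=1$.
3. *Completion.* Set $u=a$. For each user in turn, raise $u_r$ as far as possible subject to $u_r\le b_r$ and $u(S)\le f(S)$ for all $S$. Output $\hat p=u$.

**Carrying out the tests.** Each test needs only one traversal of $\mathcal L_r$.

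For the downward test, note that the maximal sets $R_l$ contained in $S$ are disjoint and that their $g$-values sum to $g(S)$. Since $\tilde w\ge0$, it suffices to check the sets $R_l$ with $l\in\mathcal L_r$.

For the upward test, build $u$ from zero and record each increase of $u_r$ as payments towards the links of $\mathcal L_r$. Always pay first towards the link nearest to $r$ that is not yet fully paid. Let $\rho_l$ be the unpaid part of $\lambda_l$.

**Lemma 1** *The largest increase of $u_r$ that preserves all the inequalities $u(S)\le f(S)$ is $\sum_{l\in\mathcal L_r}\rho_l$.*

*Proof* An increase of this size can be paid along $\mathcal L_r$, so it preserves the inequalities.

For the converse, start from $A=\{r\}$ and repeatedly add any user who has paid towards a link used by a member of $A$. Suppose that $s$ is added because of link $l$. The links of $\mathcal L_s$ below $l$ are fully paid, and the remaining links of $\mathcal L_s$ were already used by $A$. At the end, every link used by $A$ outside $\mathcal L_r$ is therefore fully paid, and all payments towards links used by $A$ come from $A$. Hence $f(A)-u(A)=\sum_{l\in\mathcal L_r}\rho_l$. □

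## B Proof of Theorem 1

The main lemma shows that one step gives valid bounds on any grids.

**Lemma 2** *Suppose that the demands are strictly decreasing. After a refinement step applied to a bracket:*

*(i) $(a',b')$ is a bracket;*

*(ii) for each $r$, both $[u_r,b'_r]$ and $[a'_r,w_r]$ are grid cells of the form $[q_{r,j},q_{r,j+1}]$ with $0\le j\le\kappa$;*

*(iii) $u(R)\le\Lambda\le w(R)$.*

*Proof* Since $a\le p^*\le b$, the inequalities $u(S)\le f(S)$ and $w(S)\ge g(S)$ hold initially, and the passes preserve them. Taking $S=R$ gives (iii). Part (ii) holds because each user moves through its grid one point at a time and stops at the first rejection.

To prove $p^*\le b'$, consider the moment when $r$ is frozen at $(r,j)$ in the upward pass. There is a set $A$ with $\tilde u(A)>f(A)$. Put $d=x_r(q_{r,j})$ and $S=\{s:x_s^*\ge d\}$. Suppose that $p_r^*>q_{r,j}$. Then $r\notin S$, so

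$$\tilde u(A\cap S)=u(A\cap S)\le f(A\cap S).$$

Every $s\notin S$ satisfies $\tilde u_s\le p_s^*$. Indeed, either $\tilde u_s=a_s$, or $\tilde u_s$ is a quote that has been reached in the list, in which case $x_s(\tilde u_s)\ge d>x_s^*$. Property 1 gives $p^*(S)=f(S)$. By submodularity,

$$\begin{aligned}
f(A)+f(S)&\ge f(A\cup S)+f(A\cap S)\\
&\ge p^*(S)+p^*(A\setminus S)+\tilde u(A\cap S)\\
&\ge f(S)+\tilde u(A)\ >\ f(S)+f(A),
\end{aligned}$$

a contradiction.

To prove $p^*\ge a'$, consider the moment when $r$ is frozen at $(r,j)$ in the downward pass, with $\tilde w(A)<g(A)$. Put $d=x_r(q_{r,j})$ and $S=\{s:x_s^*\le d\}$. Suppose that $p_r^*<q_{r,j}$. Then $r\notin S$, so $\tilde w(A\cap S)\ge g(A\cap S)$. Every $s\notin S$ satisfies $\tilde w_s\ge p_s^*$, because either $\tilde w_s=b_s$ or $x_s(\tilde w_s)\le d<x_s^*$. Property 1 gives $p^*(S)=g(S)$. By supermodularity,

$$g(A)+g(S)\le p^*(S)+p^*(A\setminus S)+\tilde w(A\cap S)\le g(S)+\tilde w(A)<g(S)+g(A),$$

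again a contradiction. □

**Lemma 3** *Applied to a bracket, the completion step returns a split $\hat p$ with $a\le\hat p\le b$.*

*Proof* Call a set $A$ tight if $u(A)=f(A)$. By submodularity, the union $A$ of all sets that are tight at the end is tight. A user outside $A$ was stopped only by its upper bound. Thus

$$u(R)=f(A)+b(R\setminus A)\ge p^*(R)=\Lambda .$$

All links are therefore fully paid, and the payments recorded in Appendix A are shares for $\hat p$. □

*Proof of Theorem 1* Assume first that the demands are strictly decreasing. By Lemma 2(i), $(a,b)$ is always a bracket. In particular $b(R)\ge\Lambda$, so $\theta\ge1$ in the geometric phase.

Consider a step of that phase. By Lemma 2(ii), either $b'_r=q_{r,1}=\theta^{-k}b_r$ or $b'_r=\theta u_r$. Summing and using Lemma 2(iii),

$$b'(R)\le\theta^{-k}b(R)+\theta u(R)\le2\theta\Lambda .$$

Let $\gamma_t$ be the value of $\log_2(b(R)/\Lambda)$ after $t$ steps. Then $\gamma_{t+1}\le1+\gamma_t/(k+1)$, so

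$$\gamma_t\le2+\frac{\log_2G}{(k+1)^t}.$$

The phase therefore ends with $\gamma_t\le3$, that is, with width at most $8\Lambda$.

Now consider a step of the uniform phase that starts with width $W$. The cell lengths, one for each user, sum to $W/(\kappa+1)$. By Lemma 2(ii) and (iii),

$$b'(R)\le\Lambda+\frac W{\kappa+1},\qquad a'(R)\ge\Lambda-\frac W{\kappa+1}.$$

The new width is at most $2W/(\kappa+1)$. Hence at most $\tau_k(\varepsilon)$ rounds reduce the width to $\varepsilon\Lambda$.

For general demands, consider any finite number of steps. They involve finitely many comparisons, and ties are broken in favor of the lower price. For all sufficiently small $\delta>0$, these steps are therefore identical to those taken for the functions $x_r(q)-\delta q$. So the width bounds hold, and $a\le p^\delta\le b$. Property 2 gives $a\le p^*\le b$.

Finally, Lemma 3 provides the split $\hat p$. Both $\hat p$ and $p^*$ lie in the bracket, so their distance is at most its width. □

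*Proof of Corollary 2* Spend two rounds quoting the initial endpoints, and run the uniform phase without a stopping rule. Every later endpoint is an earlier quote, so the manager knows $x_r(b_r)$ and $x_r(a_r)$ at all times. Substituting these for $x_r^*$ gives a lower and an upper bound on $z_l$.

Within the stated number of rounds, every bracket has width at most $\sigma$. Both bounds then differ from $z_l$ by less than $|z_l|$, so both have its sign. □

## C Proof of Theorem 2

We construct users whose answers reveal only whether a quote exceeds a hidden threshold. We then choose the thresholds at random, spread over many scales. Only links with $n_l\ge2$ are considered below.

The minimal sets among the $R_l$ are pairwise disjoint. Choose one user from each, and call it an *anchor*. Let $F$ be the set of all other users. Each $R_l$ contains an anchor. Moreover, an anchor in $R_l$ brings its whole minimal set, of size at least two, into $R_l$. Hence

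$$|R_l\cap F|\ge n_l/2. \tag{C.1}$$

Call $v\in\mathbb R_+^R$ *admissible* if it vanishes on the anchors and $v(S)\le f(S)$ for all $S$. For such a $v$ and $\eta>0$, define

$$x_r^\eta(q)=\Big(h_r(q)-\frac q{2\Lambda}\Big)^++\Big(\frac\eta q-1\Big)^+,\qquad x_r^\eta(0)=\infty .$$

Here $h_r\equiv2$ for an anchor. For $r\in F$, the function $h_r$ equals $3$ on $[0,v_r]$, equals $1$ on $[v_r+\eta,\infty)$, and is linear in between.

Each $x_r^\eta$ is continuous and decreases strictly from $\infty$ until it reaches $0$, at a price above $\Lambda$. Its inverse is continuous, positive and strictly decreasing on $[0,\infty)$. The integral of this inverse is a strictly concave, differentiable and increasing utility with demand $x_r^\eta$.

**Lemma 4** *The optimal split $p$ for the demands $x^\eta$ satisfies $|p_r-v_r|\le n\eta$ for every $r\in F$.*

*Proof* All service prices are at most $\Lambda$, so every anchor demands at least $3/2$. A user $r\in F$ with $p_r>v_r+\eta$ would demand at most $1$ while paying towards a link used by an anchor. This contradicts (2.1), so $p_r\le v_r+\eta$ for all $r\in F$.

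Let $S=\{s:x_s^\eta(p_s)>2\}$. An anchor in $S$ has $p_s<\eta$, so $p_s\le v_s+\eta$ throughout $S$. By Property 1, $p(S)=f(S)\ge v(S)$. Hence $p_s\ge v_s-n\eta$ for every $s\in S$. A user $r\in F\setminus S$ has $p_r>v_r$, since otherwise it would demand at least $5/2$. □

For a fixed quote $q$, the answer $x_r^\eta(q)$ is constant for all sufficiently small $\eta$. Call this value the *limit answer*. For an anchor it does not depend on $v$. For $r\in F$ it depends on $v$ only through whether $q\le v_r$, and it reveals whether this inequality holds.

A deterministic algorithm makes finitely many queries. So, for fixed $v$ and all sufficiently small $\eta$, its run on $x^\eta$ coincides with its run on the limit answers.

**Lemma 5** *There is a random admissible vector $v$ such that every deterministic $T$-round algorithm, run on the limit answers, satisfies*

$$\mathbb E\sum_{r\in F}|\hat p_r-v_r|\ge\Psi(K)/160 .$$

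*Proof* **The distribution.** Let $\xi_r$, $r\in F$, be independent and uniform on $[0,1]$. Put

$$Y_m(\xi)=\frac1{1+m\xi},\qquad \beta_l=\ln(1+n_l).$$

Call $l$ *overloaded* if $\sum_{s\in R_l\cap F}Y_{n_l}(\xi_s)>5\beta_l$. For $r\in F$, set

$$v_r=\sum_{\substack{l\in\mathcal L_r\\ l\text{ not overloaded}}}\frac{\lambda_l}{5\beta_l}\,Y_{n_l}(\xi_r). \tag{C.2}$$

Each link contributes at most $\lambda_l$ in total, so $v$ is admissible.

**Isolating one user.** Fix $r\in F$. Let $E_r$ be the event that

$$\sum_{s\in(R_l\cap F)\setminus\{r\}}Y_{n_l}(\xi_s)\le5\beta_l-1\qquad\text{for all }l\in\mathcal L_r .$$

This event does not depend on $\xi_r$. We have $\mathbb EY_m=\ln(1+m)/m$, and $e^y\le1+2y$ on $[0,1]$. The exponential of a sum of at most $m$ independent copies of $Y_m$ thus has mean at most $(1+m)^2$. By Markov's inequality, the condition fails at a link with $n_l=m$ with probability at most $e(1+m)^{-3}$.

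The sets $R_l$ along $\mathcal L_r$ are nested, so there is at most one such set of each size. Therefore

$$\Pr(E_r)\ge1-e\sum_{m\ge2}(1+m)^{-3}\ge1-\frac e8>\frac12 .$$

Condition on values $(\xi_s)_{s\ne r}$ for which $E_r$ holds. Since $Y_m\le1$, no link of $\mathcal L_r$ is overloaded, whatever the value of $\xi_r$. Thus no $v_s$ with $s\ne r$ depends on $\xi_r$, and $v_r$ is the nonincreasing function of $\xi_r$ given by (C.2) with all terms present.

In each round, the answers of $r$ locate $v_r$ in one of at most $k+1$ intervals. By induction on the rounds, $[0,1]$ is partitioned into at most $K$ intervals of values of $\xi_r$, on each of which the whole run is constant. In particular, $\hat p_r$ is constant on each of them.

**The error on the partition.** Let $I$ be one of these intervals, with endpoints $\xi'\le\xi''$ and midpoint $\mu$. Its two halves have equal length, so

$$\int_I|\hat p_r-v_r|\,d\xi\ \ge\ \int_{\xi'}^{\mu}v_r\,d\xi-\int_\mu^{\xi''}v_r\,d\xi .$$

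The right side is linear in $v_r$. With $Y_m$ in place of $v_r$, it equals

$$\frac1m\ln\frac{(1+m\mu)^2}{(1+m\xi')(1+m\xi'')}=\frac2m\ln\cosh\frac{t_I}2,\qquad t_I=\ln\frac{1+m\xi''}{1+m\xi'} .$$

The numbers $t_I$ sum to $\ln(1+m)$. Pad the partition with empty intervals so that it has exactly $K$ members. By convexity of $\ln\cosh$, the displayed quantities then sum to at least

$$\frac{2K}m\ln\cosh\frac{\ln(1+m)}{2K}.$$

Put $\zeta_l=\beta_l/(2K)$. Using (C.2) and $\Pr(E_r)\ge\frac12$, we obtain

$$\mathbb E|\hat p_r-v_r|\ge\frac1{10}\sum_{l\in\mathcal L_r}\frac{\lambda_l}{n_l}\cdot\frac{\ln\cosh\zeta_l}{\zeta_l}.$$

**Summing over users.** By (C.1),

$$\mathbb E\sum_{r\in F}|\hat p_r-v_r|\ge\frac1{20}\sum_l\lambda_l\frac{\ln\cosh\zeta_l}{\zeta_l}.$$

We have $\tanh t\ge3t/4$ on $[0,1]$, and $(\ln\cosh\zeta)/\zeta$ is increasing for $\zeta>0$. Hence $(\ln\cosh\zeta)/\zeta\ge\frac38\min\{1,\zeta\}$. Also $\zeta_l\ge(\log_2n_l)/(3K)$. The last sum is therefore at least $\Psi(K)/8$. □

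*Proof of Theorem 2* (a) Draw $v$ as in Lemma 5, independently of the algorithm's random choices. Fix $v$ and those choices, and let $\eta\to0$. The output eventually equals the output $\hat p^0$ under the limit answers. By Lemma 4, $p_r^*\to v_r$ for $r\in F$. Fatou's lemma and Lemma 5 give

$$\liminf_{\eta\to0}\mathbb E\|\hat p-p^*\|_1\ge\mathbb E\sum_{r\in F}|\hat p_r^0-v_r|\ge\Psi(K)/160 .$$

The supremum over utilities is at least each of the averages on the left.

(b) This tree has a single anchor $s$. Run the given deterministic algorithm on the limit answers for $v$. For $r\in F$, let $\alpha_r$ be the largest quote to $r$ that is at most $v_r$, or $0$ if there is none. Put $\alpha_s=0$. Then $0\le\alpha\le v$, so $\alpha$ is admissible. The vectors $\alpha$ and $v$ produce the same run.

Since $\alpha$ can be computed from the answers, Lemma 5 applies with $\alpha$ as the output. So there is an admissible $v$ with

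$$v(R)-\alpha(R)\ge\Psi(K)/160 .$$

For small $\eta$, the algorithm gives the same output on the instances built from $v$ and from $\alpha$. By Lemma 4, the optimal price of $s$ tends to $\Lambda-v(R)$ in the first instance and to $\Lambda-\alpha(R)$ in the second. The supremum of the error is at least half the difference between these limits. □

## D Proof of Theorem 3

Call a link *heavy* if $\log_2n_l>K$. Let $\lambda'$ agree with $\lambda$ except that it is zero on the heavy links, and put $\Lambda'=\sum_l\lambda_l'$.

If $\Lambda'=0$, set $p'=0$. Otherwise apply Theorem 1 to $\lambda'$ with $\varepsilon=1/K$, and call its output $p'$. The parameter $G$ of $\lambda'$ is at most $2^K$, so this takes at most $\lceil\log_{k+1}K\rceil+\tau_k(1/K)$ rounds. Every link with a positive price has $\log_2n_l\ge1$, so

$$\|p'-p^*(\lambda')\|_1\le\frac{\Lambda'}K\le\sum_{l\text{ not heavy}}\lambda_l\frac{\log_2n_l}K .$$

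Obtain a split $\hat p$ of $\lambda$ from $p'$ by charging each heavy link to any one of its users. Then $\|\hat p-p'\|_1=\Lambda-\Lambda'$. By Property 3, $\|p^*(\lambda)-p^*(\lambda')\|_1=\Lambda-\Lambda'$ as well. The triangle inequality gives

$$\|\hat p-p^*(\lambda)\|_1\le2\sum_{l\text{ heavy}}\lambda_l+\sum_{l\text{ not heavy}}\lambda_l\frac{\log_2n_l}K\le2\Psi(K).\qquad\square$$
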